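# Polynomial Regression in Decision Making: Dimension-Free Recall for All $p$-Concave Geometries

Claude

*Autonomous unpublished manuscript*

## Abstract

How well a regression ranks a group of applicants depends on the geometry of merit in that group. When merit is the $\ell_p$ norm of the attributes, linear regression is known to approach a lottery as $p$ grows. In this article, we determine what is needed for a nonparametric family of geometries: all merit functions that are nondecreasing, convex, and concave in the $p$-th powers of the attributes. The family contains every circuit of weighted $\ell_s$ norms with $1\le s\le p$, of any size and depth.

For independent attributes that are uniform on $[0,1]$, we prove that the set of top applicants has noise sensitivity $O(\sqrt{p\delta})$ in every dimension, and that this is tight. For arbitrary independent nonnegative attributes, we prove the weaker dimension-free bound $O(p\,\delta^{1/30})$. Hence, for fixed $p$, quota and $\varepsilon$, one least-squares procedure trained on correctly labelled past applicants attains expected recall $1-\varepsilon$ in polynomial time.

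In the uniform model, interactions among $O(p)$ attributes suffice for any fixed quota and recall below one. They are also necessary. For a two-level norm in growing dimension, every score with interactions among at most $cp$ attributes has recall at most $1/2+O(e^{-cp})$ when half of the applicants are selected.

## 1 Introduction

An institution that admits applicants on their grades has to turn many numbers into one. The formula is often fitted by regression, so that it can be published and checked. A quota fixes how many applicants are admitted from a group, but it does not ensure that the right ones are. If the formula suits one group and not another, the best candidates of the second group are passed over even though the quota is filled.

Cohen-Addad, Gavva, Karthik, Mathieu and Namrata [1] traced this effect to geometry. In their model the attributes are uniform in $[0,1]^d$ and merit is the $\ell_p$ norm. Thus $p=1$ rewards balance, while large $p$ rewards excellence in one subject. They showed that, when half of the applicants are selected and $d$ grows, the recall of linear regression tends to $1/2+\Theta(p^{-1/2})$. As a remedy they proposed polynomial regression without interaction terms, with a degree chosen for each group.

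Merit is unlikely to be exactly an $\ell_p$ norm. Subjects carry different weights, they combine into overlapping skills, and the skills combine again. This leads to our question: if we only know that a group's geometry is no more curved than $\ell_p$, which regression is *good enough*?

### 1.1 State-of-the-Art

Whether one regression can serve all groups has been debated since Cleary [2]. Kleinberg et al. [3] argued for predictors that take the group into account, and [1] argued that the form of the regression should also depend on the group.

In learning theory, the success of low-degree regression is governed by noise sensitivity [4, 5]. Benjamini, Kalai and Schramm [6] proved that halfspaces are noise stable. Peres [7] obtained the optimal bound $O(\sqrt\delta)$, and Blais, O'Donnell and Wimmer [8] carried it to all product distributions. On the Boolean cube, dimension-free bounds are also known for intersections of boundedly many halfspaces [9] and for polynomial threshold functions of bounded degree [10, 11]. These classes have polynomially many parameters.

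For the large classes that contain our sets, the bounds grow with the dimension. Monotone sets [12, 13] and convex sets in Gaussian space [14, 15] need degree about $\sqrt d$ in general, and the resulting algorithms take time $2^{\tilde O(\sqrt d)}$ at fixed accuracy. Feldman and Vondrák [16] approximate the *values* of XOS functions, which include monotone norms on the Boolean cube, in dimension-free degree. This does not give a ranking, because a norm of many independent attributes can be nearly constant. We know of no earlier dimension-free bound for the level sets studied here, even for $p=2$.

### 1.2 Our Results

First, we show that a curvature bound alone makes the top applicants noise stable. No symmetry, sparsity or bound on description length is needed. In the uniform model of [1] we obtain the optimal bound $O(\sqrt{p\delta})$ (Theorem 1). Its case $p=1$ is Peres's bound on the solid cube. For all product distributions on the nonnegative orthant, including discrete grades, we obtain $O(p\,\delta^{1/30})$ (Theorem 2).

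Next, we show that the remedy of [1] can fail at every degree. For an $\ell_p$ norm of many subject totals, any score with interactions among at most $cp$ attributes beats a lottery by at most $O(e^{-cp})$ in the limit (Theorem 3).

Finally, we give one regression procedure that works for every group with independent attributes and curvature at most that of $\ell_p$ (Theorem 4). In the uniform model, the worst-case interaction order for a fixed recall in $(1/2,1)$ at quota $1/2$ is therefore $\Theta(p)$.

The proof of Theorem 1 splits the normal vector of a level set into large and small coordinates. Convexity controls the large ones, and the curvature bound controls the small ones. The passage from surface area to noise stability follows [15, 17], and the split is the familiar one from the study of Rademacher sums [18].

Theorem 2 needs a different argument, since a curvature bound says little about second differences on a discrete grid. We use the two-point reduction of [8], a second-moment computation as in [10], and a case distinction in the spirit of the critical index [19]. We also adapt the idea behind extension theorems for functions with Lipschitz gradient [20, 21] to square roots of gradients.

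### 1.3 Outline of the Article

We first describe the model and state the stability theorems (Section 2). We then discuss the geometries that they cover (Section 3), the cost of leaving out interactions (Section 4), and the regression procedure (Section 5). The theorems are proved in Appendices A–D.

## 2 Our Message: Curvature Determines the Interactions!

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the $L^2$ norm. The constants $c,C$, and those hidden in $O(\cdot)$ and $\lesssim$, are absolute unless stated otherwise.

**Setting.** Fix a group. An applicant is a random vector $X\in[0,\infty)^d$ with independent coordinates. The group has a merit function $F$, and an applicant is *successful* if $F(X)>t$. Let $f$ be the indicator of success. As in [1], the quota equals the successful fraction $\tau=\mathbb Ef>0$.

A *score* $g$ selects the $\tau$ fraction of the group on which $g$ is highest, with ties broken at random. Its *recall* is the probability that a successful applicant is selected, so a lottery has recall $\tau$. A score has *interaction order* at most $k$ if it is a sum of measurable functions of at most $k$ attributes each.

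**Definition.** Let $p\ge1$. A continuous function $F:[0,\infty)^d\to\mathbb R$ has *exponent $p$* if it is nondecreasing in each coordinate, convex, and
$$y\mapsto F(y_1^{1/p},\dots,y_d^{1/p})\quad\text{is concave.}$$

Let $X^\delta$ be obtained by resampling each coordinate of $X$ independently with probability $\delta$. The *noise sensitivity* of $f$ is $\mathrm{NS}_\delta(f)=\Pr[f(X)\ne f(X^\delta)]$. In terms of the Efron–Stein decomposition $f=\sum_Sf_S$ (see [22, Chapter 8]),
$$\mathrm{NS}_\delta(f)=2\sum_S\big(1-(1-\delta)^{|S|}\big)\|f_S\|^2,\qquad\text{hence}\qquad\sum_{|S|>k}\|f_S\|^2\le \mathrm{NS}_{1/k}(f).\tag{1}$$
Thus small noise sensitivity means that a score of low interaction order approximates $f$.

**Our Message.** The exponent bounds the interaction order that is needed, however many attributes there are and however they are combined.

**Theorem 1.** *Let $X$ be uniform on $[0,1]^d$, let $F$ have exponent $p$, and let $f=\mathbf 1[F>t]$. For every $\delta\in(0,1]$,*
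$$\mathrm{NS}_\delta(f)\le C\sqrt{p\delta}.$$

**Theorem 2.** *Let $X$ have arbitrary independent nonnegative coordinates, let $F$ have exponent $p$, and let $f=\mathbf 1[F>t]$. For every $\delta\in(0,1]$,*
$$\mathrm{NS}_\delta(f)\le C\,p\,\delta^{1/30}.$$

## 3 Geometric Interpretation of the Exponent

The functions of exponent $p$ form a convex cone, which grows with $p$. The cone contains every monotone norm for which $y\mapsto F(y^{1/p})^p$ is concave. These are the lattice norms that are *$p$-concave* with constant one [23].

A weighted norm $(\sum_jc_jz_j^s)^{1/s}$ with $c_j\ge0$ and $1\le s\le p$ has this concavity property. Convexity and the concavity property are both preserved by composition, because the outer function is nondecreasing. Hence every circuit built from such gates has exponent $p$. Its size and depth are unrestricted, the gates may share inputs, and each gate may have its own $s$.

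In proving Theorems 1 and 2, we may assume that $F$ is smooth near $[0,\infty)^d$ and has positive partial derivatives $F_i$. To see this, let the $\xi_i$ be independent with a smooth density supported in $[1,1+\eta]$, and put
$$F_\eta(x)=\mathbb E\,F\big((x_1+\eta)\xi_1,\dots,(x_d+\eta)\xi_d\big)+\eta\sum_ix_i.$$
This function has exponent $p$, since $y\mapsto(y^{1/p}+\eta)^p$ is concave, and it has the required regularity. If $t'$ is not an atom of $F(X)$, then $\mathbf 1[F_\eta>t']\to\mathbf 1[F>t']$ almost surely as $\eta\to0$. We then let $t'\downarrow t$.

For smooth $F$, the tangent inequalities of the convex and the concave function give
$$\langle\nabla F(x),x'-x\rangle\le F(x')-F(x)\le\sum_{i:\,x_i'\ne x_i}\frac{x_iF_i(x)}p\Big(\big(x_i'/x_i\big)^p-1\Big),\tag{2}$$
where the upper bound requires $x_i>0$ for the coordinates that change. On the open orthant, the second-order form of these inequalities is
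$$0\preceq\nabla^2F\preceq(p-1)\operatorname{diag}(F_i/x_i).\tag{3}$$
This is the sense in which $F$ is no more curved than $\ell_p$.

## 4 On Omitting Interaction Terms

The $\ell_p$ norm itself needs no interactions, since $\sum_ix_i^p$ ranks perfectly. This changes once subjects are grouped into fields. Take $N$ disjoint fields $B_1,\dots,B_N$ of $n$ subjects each, and let merit reward excellence in a field:
$$F_N(x)=\Big(\sum_{j=1}^N\Big(\sum_{i\in B_j}x_i\Big)^p\Big)^{1/p}.$$
This norm has exponent $p$. Let $f_N$ be the indicator of its top half under the uniform distribution on $[0,1]^{nN}$.

**Theorem 3.** *For every $p\ge1$ there is an $n\le2p+1$ for which the following hold.*

*(i) For every $\delta\in(0,1]$, we have $\lim_{N\to\infty}\mathrm{NS}_\delta(f_N)\ge c\min\{1,\sqrt{p\delta}\}$.*

*(ii) If $1\le k\le cp$, then the supremum of the recall over all scores of interaction order at most $k$ is at most $\frac12+Ce^{-cp}+o(1)$ as $N\to\infty$.*

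Part (i) shows that Theorem 1 is tight in both parameters. Part (ii) holds however the score is fitted. For large $p$, it covers linear regression, polynomial regression of any degree without interaction terms, and all additive models.

## 5 Polynomial Regression

We use the following procedure, whose grid is in the spirit of [13].

1. Draw $m$ applicants from the group as benchmarks.
2. For each attribute $i$ and each benchmark value $b$ of that attribute, form the dummy variables $\mathbf 1[x_i>b]$ and $\mathbf 1[x_i\ge b]$.
3. On fresh applicants labelled by $f$, fit a polynomial of degree $k$ in the dummy variables by least squares.
4. Clip the fitted polynomial to $[0,1]$ and use it as the score.

**Theorem 4.** *Suppose that a group has independent nonnegative attributes, merit of exponent $p$, and quota $\tau$. Let $\varepsilon\in(0,1)$ and $m=\lceil Cd/(\varepsilon\tau)\rceil$. Take*
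$$k\ge\frac{Cp}{(\varepsilon\tau)^2}\ \text{ if the attributes are uniform on }[0,1],\qquad k\ge\Big(\frac{Cp}{\varepsilon\tau}\Big)^{30}\ \text{ in general.}$$
*With $(2d/(\varepsilon\tau))^{O(k)}$ labelled applicants and arithmetic operations, the procedure has expected recall at least $1-\varepsilon$.*

The procedure is not told the merit function or the distribution. Given an upper bound on the exponents and a lower bound on the quotas, the same specification can be fitted to each group separately. The expected recalls of any two groups then differ by at most $\varepsilon$.

## 6 Conclusion

The experiments of [1] suggested that the degree of a regression should follow the exponent of a group's geometry. In the uniform model, we have proved a worst-case version of this principle for all geometries of exponent $p$. The quantity that must grow linearly with $p$ is the number of attributes allowed to interact.

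Two limitations remain. The power $1/30$ in Theorem 2 is not optimized, and we do not know whether it can be raised to $1/2$. We also assume that attributes are independent within a group. The transfer theorems of [24] suggest a way to relax this assumption.

## A Proof of Theorem 1

We use the coordinates $y_i=\log\frac{x_i}{1-x_i}$ and write $\partial_i=\partial/\partial y_i$. Put $\rho(x)=x(1-x)$. Then $dx_i/dy_i=\rho(x_i)$, and $y_i$ has the logistic density $\rho(x_i)=e^{-V(y_i)}$, with $|V'|\le1$ and $0<V''\le1/2$.

Let $h(y)=F(x)$, $z=\nabla h$, $\nu=z/|z|$ and $H=\nabla^2h$. We have
$$z_i=\rho(x_i)F_i,\qquad H_{ij}=\rho(x_i)\rho(x_j)F_{ij}+\mathbf 1_{i=j}(1-2x_i)z_i.$$
Both $z$ and $H$ are bounded, and (3) gives
$$-\operatorname{diag}(z)\preceq H\preceq p\operatorname{diag}(z).\tag{4}$$
Fix a smooth nondecreasing $\psi:\mathbb R\to[0,1]$ and put $g=\psi(h)$. We will bound $\mathbb E|\nabla g|$. The first lemma handles the large coordinates of $\nu$.

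**Lemma 5.** $\mathbb E\sum_i\nu_i^2\,\partial_ig\le e^8$.

*Proof.* Fix a level $s$. Let $b_i\in(0,1)$ be the value of the $i$-th coordinate that makes $F=s$ when the other coordinates of $x$ are kept, and let $x^i$ be the resulting point. If there is no such value, the corresponding terms below are zero. Substituting $s=h$ in the integral over $y_i$ gives
$$\mathbb E[\nu_i^2\partial_ig]=\int\psi'(s)\,\mathbb E\big[\rho(b_i)\nu_i(x^i)^2\big]\,ds.$$

Let $I(x)$ be the set of $i$ with $1\le y_i-\log\frac{b_i}{1-b_i}\le2$. Since $|V'|\le1$, the probability that $i\in I(x)$, given the other coordinates, is at least $e^{-2}\rho(b_i)$. As $\int\psi'\le1$, it suffices to show that $\sum_{i\in I(x)}\nu_i(x^i)^2\le e^6$ for every $x$.

For $i\in I(x)$, put $\Delta_i=x_i-b_i$. Again because $|V'|\le1$,
$$e^{-1}\rho(b_i)\le\Delta_i\le e^2\rho(x_i).$$
For distinct $i,j\in I(x)$, convexity gives
$$0=F(x^j)-F(x^i)\ge\Delta_iF_i(x^i)-\Delta_jF_j(x^i).$$
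Hence $z_j(x^i)\ge e^{-3}z_i(x^i)$ for all $j\in I(x)$, and so $\nu_i(x^i)^2\le e^6/|I(x)|$. ∎

The second lemma handles the small coordinates. Put $q=p+1$ and $\kappa=q^{-1/2}$. For $u\in[0,\infty)^d$, define
$$\|u\|_*=\max\{\langle v,u\rangle:\ |v|\le1,\ 0\le v_i\le\kappa\text{ for all }i\}.$$

**Lemma 6.** $\mathbb E\|\nabla g\|_*\le\sqrt q$.

*Proof.* Fix $\eta>0$, put $\tilde z=z+(\eta,\dots,\eta)$, and let $v(y)$ be the maximizer that defines $\|\tilde z\|_*$. If $d\kappa^2\le1$, then $v=(\kappa,\dots,\kappa)$. Otherwise $v_i=\min(\kappa,\tilde z_i/a)$, where $a>0$ is determined by $|v|=1$.

The maximizer is a continuous, piecewise smooth function of $\tilde z$, and $\tilde z$ stays in a compact subset of $(0,\infty)^d$. So $v$ is bounded and Lipschitz. Put $Z=\sum_i(V'(y_i)v_i-\partial_iv_i)$. Integration by parts gives $\mathbb EZ=0$, $\ \mathbb E\langle\nabla g,v\rangle=\mathbb E[gZ]$, and
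$$\mathbb EZ^2=\mathbb E\sum_iV''(y_i)v_i^2+\mathbb E\sum_{i,j}\partial_jv_i\,\partial_iv_j.\tag{5}$$
The last identity is standard for smooth fields and extends to Lipschitz fields by mollification. The first term is at most $1/2$. The second vanishes if $v$ is constant, so assume $d\kappa^2>1$.

Let $J=\{i:v_i<\kappa\}$, which is nonempty, and $\mu=|v_J|^2=1-\kappa^2(d-|J|)>0$. On the set where $J$ takes a given value, $v_J=\sqrt\mu\,\tilde z_J/|\tilde z_J|$ and the other coordinates are constant. Thus, almost everywhere,
$$(\partial_jv_i)_{i,j\in J}=P(M-D),$$
where
$$P=I-\frac{v_Jv_J^{\mathsf T}}\mu,\qquad D=\operatorname{diag}(v_J),\qquad M=\frac{H_{JJ}}a+D.$$
By (4), $0\preceq M\preceq qD$. Put $T=\operatorname{tr}(MD)\ge0$. Since $P$ is an orthogonal projection,
$$\sum_{i,j}\partial_jv_i\,\partial_iv_j\le\operatorname{tr}\big((M-D)^2\big)\le\operatorname{tr}(M^2)+1\le qT+1.\tag{6}$$

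It remains to bound $\mathbb ET$. Let $v_J^2$ be the coordinatewise square of $v_J$. The Cauchy–Schwarz inequality for $M$ gives
$$\langle v_J^2,Mv_J\rangle\le q\Big(\sum_{i\in J}v_i^5\Big)^{1/2}\Big(\sum_{i\in J}v_i^3\Big)^{1/2}\le q\kappa^2\mu=\mu.$$
Consequently,
$$\sum_iv_i\partial_iv_i=T-\mu-\frac{\langle v_J^2,(M-D)v_J\rangle}\mu\ge T-2.$$
The expectation of the left side is $\frac12\mathbb E\sum_iV'(y_i)v_i^2\le\frac12$. Hence $\mathbb ET\le5/2$.

Now (5) and (6) give $\mathbb EZ^2\le4q$, so $\mathbb E\langle\nabla g,v\rangle=\mathbb E[(g-\frac12)Z]\le\sqrt q$. Let $\eta\to0$ and use bounded convergence. ∎

*Proof of Theorem 1.* The vector $(\nu_i\mathbf 1[\nu_i\le\kappa])_i$ is feasible in the definition of $\|\cdot\|_*$. Therefore
$$|\nabla g|=\sum_i\nu_i\partial_ig\le\|\nabla g\|_*+\kappa^{-1}\sum_i\nu_i^2\partial_ig.$$
By the two lemmas, $\mathbb E|\nabla g|\le(1+e^8)\sqrt q$.

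Let $P_s$ be the diffusion semigroup with generator $\sum_i(\partial_i^2-V'(y_i)\partial_i)$. Since the measure is log-concave, Ledoux's inequality [17, Section 5] gives
$$\mathbb E|g-P_sg|\le2\sqrt s\;\mathbb E|\nabla g|.$$
The one-dimensional logistic measure has a spectral gap $\lambda>0$. The semigroup is a tensor power, so it preserves the Efron–Stein spaces and has norm at most $e^{-\lambda s|S|}$ on the one indexed by $S$. Hence
$$\sum_S\big(1-e^{-\lambda s|S|}\big)\|g_S\|^2\le\mathbb E[g(g-P_sg)]\lesssim\sqrt{ps}.$$
For $\delta\le1/2$, choose $s$ with $e^{-\lambda s}=1-\delta$, so that $s\lesssim\delta$. Let $\psi$ tend pointwise to $\mathbf 1_{(t,\infty)}$ and apply (1). For $\delta>1/2$ the theorem is trivial. ∎

## B Proof of Theorem 2

Draw two independent copies of $X$, and let $a_i\le b_i$ be the two values of coordinate $i$. For a uniformly random set $S\subseteq[d]$, let $x(S)$ equal $b$ on $S$ and $a$ elsewhere. Obtain $S'$ from $S$ by resampling each membership with probability $2\delta$, where we may assume $\delta\le1/2$. Then $(x(S),x(S'))$ has the law of $(X,X^\delta)$.

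It therefore suffices to work with fixed $a,b$ and uniform $S$. We discard the coordinates with $a_i=b_i$, and define
$$h(S)=F(x(S)),\qquad w_i(S)=(b_i-a_i)F_i(x(S))\,\mathbf 1[i\in S],\qquad r_i(S)=\sqrt{w_i(S)}.$$
We write $w_T(A)=\sum_{i\in A}w_i(T)$, and $S-i$ for $S\setminus\{i\}$. Note that $w_i(S)>0$ exactly when $i\in S$. The only other property that we use is the following.

**Lemma 7.** *For all $S$ and $T$,*
$$h(S)\ge h(T)-2w_T(T\setminus S)+\frac1{4p}|r(S)-r(T)|^2.\tag{7}$$

*Proof.* Choose $c_i\in[-\frac12,\frac12]$ for $i\in S$. Let $x'$ be obtained from $x(S)$ by adding $c_i(b_i-a_i)/p$ to each coordinate $i\in S$.

For $|u|\le1/2$ we have $(1+u/p)^p-1\le u+u^2$. So the upper bound of (2) at $x(S)$ gives
$$F(x')\le h(S)+\frac1p\sum_{i\in S}(c_i+c_i^2)w_i(S).$$
The lower bound of (2) at $x(T)$ gives
$$F(x')\ge h(T)-w_T(T\setminus S)+\frac1p\sum_{i\in S}c_iw_i(T),$$
because the coordinates in $S\setminus T$ contribute nonnegative terms. Take
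$$c_i=\frac{w_i(T)-w_i(S)}{2\max(w_i(S),w_i(T))}.$$
Then $c_i(w_i(T)-w_i(S))-c_i^2w_i(S)\ge\frac14(r_i(S)-r_i(T))^2$. Hence
$$h(S)-h(T)+w_T(T\setminus S)\ge\frac1{4p}\sum_{i\in S}(r_i(S)-r_i(T))^2.$$
Finally, add the identity $w_T(T\setminus S)=\sum_{i\notin S}(r_i(S)-r_i(T))^2$. ∎

Inequality (7) remains true if we fix the memberships outside a set $R$ and keep only the coordinates of $w$ in $R$. So the lemmas below also hold on subcubes. Applying (7) to $S$ and $S-i$ in both orders gives, for $i\in S$,
$$h(S)-h(S-i)\ge\frac{w_i(S)}{4p},\qquad|r(S)-r(S-i)|^2\le4p\,w_i(S).\tag{8}$$

We use Talagrand's convex distance inequality [25] in the following form. Let $\mathcal A,\mathcal B$ be families of sets. Suppose that for every $T\in\mathcal B$ there is a nonnegative unit vector $\alpha$ with $\sum_{i\in S\triangle T}\alpha_i\ge D$ for all $S\in\mathcal A$. Then
$$\Pr(\mathcal A)\Pr(\mathcal B)\le e^{-D^2/4}.\tag{9}$$

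The next lemma is a discrete form of (5).

**Lemma 8.** *Let numbers $v_i(S)$ be given for $i\in S$. For distinct $i,j\in S$, put $A_{ij}=v_j(S)-v_j(S-i)$. Then, for every $g$ with values in $[0,1]$,*
$$\mathbb E\sum_{i\in S}v_i(S)\big(g(S)-g(S-i)\big)\le\Big(\mathbb E\sum_{i\in S}v_i(S)^2+\mathbb E\sum_{i\ne j\in S}|A_{ij}A_{ji}|\Big)^{1/2}.$$

*Proof.* Let $\sigma_i=1$ if $i\in S$ and $\sigma_i=-1$ otherwise. Put $Z=\sum_i\sigma_iv_i(S\cup\{i\})$. Then $\mathbb EZ=0$, and the left side equals $\mathbb E[gZ]\le\frac12\|Z\|$.

In $\mathbb EZ^2$, the diagonal terms sum to $2\,\mathbb E\sum_{i\in S}v_i(S)^2$. Averaging over $\sigma_i$ and $\sigma_j$ shows that the term indexed by $i\ne j$ equals $\mathbb E[\mathbf 1_{i,j\in S}A_{ij}A_{ji}]$. ∎

We now show that $h(S)$ is rarely just above $t$. We first treat the case in which no weight dominates.

**Lemma 9.** *Let $0<\kappa\le1$, and let $\mathcal E$ be the family of all $S$ with*
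$$0<h(S)-t\le\kappa|w(S)|\qquad\text{and}\qquad\max_iw_i(S)\le\kappa|w(S)|.$$
*Then $\Pr(\mathcal E)\lesssim p^2\kappa$.*

*Proof.* **Step 1: one scale.** Fix $\beta>0$, and suppose that $\mathcal E_\beta=\{T\in\mathcal E:\beta\le|w(T)|<2\beta\}$ is nonempty. We extend the weights from $\mathcal E_\beta$ to all sets.

For a probability measure $\pi$ on $\mathcal E_\beta$, with $T\sim\pi$, define
$$\Phi_S(\pi)=\mathbb E_\pi\big[h(T)-2w_T(T\setminus S)\big]+\frac1{4p}\Big(\mathbb E_\pi|r(T)|^2-|\mathbb E_\pi r(T)|^2\Big).$$
Let $\pi_S$ be a maximizer, and put $\bar r(S)=\mathbb E_{\pi_S}r(T)$ and $u(S)=\mathbb E_{\pi_S}w(T)$. Note that $|u(S)|\le2\beta$.

The variance term is at most $\frac1{4p}\mathbb E_\pi|r(T)-r(S)|^2$, so (7) gives $\Phi_S\le h(S)$. For $S\in\mathcal E_\beta$, we may and do take $\pi_S$ to be the point mass at $S$.

The function $\Phi_S$ is linear in $\pi$ apart from its last term. So first-order optimality gives
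$$\Phi_S(\pi_S)-\Phi_S(\pi)\ge\frac1{4p}|\mathbb E_\pi r(T)-\bar r(S)|^2\quad\text{for all }\pi.$$
For $i\in S$, apply this to $S$ with $\pi=\pi_{S-i}$ and to $S-i$ with $\pi=\pi_S$, and add. Since $\Phi_S(\pi)-\Phi_{S-i}(\pi)=2\mathbb E_\pi w_i(T)$, we obtain
$$|\bar r(S)-\bar r(S-i)|^2\le4p\,u_i(S).\tag{10}$$

We apply Lemma 8 to $v_i(S)=\bar r_i(S)^2\le u_i(S)$. Fix $S$, and write $u=u(S)$ and $e_{ij}=|\bar r_j(S)-\bar r_j(S-i)|$. Then $|A_{ij}|\le e_{ij}(2\sqrt{u_j}+e_{ij})$.

If $u_j\le u_i$, then (10) gives $e_{ji}\le2\sqrt{pu_i}$, and hence $|A_{ji}|\le4e_{ji}\sqrt{pu_i}$. It follows that
$$|A_{ij}A_{ji}|\le8\sqrt p\,(e_{ij}\sqrt{u_i})(e_{ji}\sqrt{u_j})+8p\,u_ie_{ij}^2\le12p\,(u_ie_{ij}^2+u_je_{ji}^2).$$
Summing and using (10) gives $\sum_{i\ne j}|A_{ij}A_{ji}|\lesssim p^2|u|^2$. So the right side of Lemma 8 is $O(p\beta)$.

Let $g$ be $(h-t+2\kappa\beta)/(4\kappa\beta)$, clipped to $[0,1]$. By (8), every term on the left side of Lemma 8 is nonnegative. For $S\in\mathcal E_\beta$ and $i\in S$, we have $v_i(S)=w_i(S)$ and
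$$g(S)-g(S-i)\ge\frac{w_i(S)}{16p\kappa\beta}.$$
The left side is therefore at least $\Pr(\mathcal E_\beta)\,\beta/(16p\kappa)$. This proves $\Pr(\mathcal E_\beta)\lesssim p^2\kappa$.

**Step 2: different scales are far apart.** We may assume $p\kappa^2\le1/128$, since otherwise the lemma is trivial. Let $S,T\in\mathcal E$ satisfy $|w(T)|\ge2|w(S)|$. Then
$$\tfrac12|w(T)|\le|(w(T)-w(S))_+|\le2\sqrt{\kappa|w(T)|}\;|r(T)-r(S)|.$$
Thus $|r(T)-r(S)|^2\ge|w(T)|/(16\kappa)$. Also $h(S)-h(T)\le\kappa|w(T)|$. By (7),
$$w_T(T\setminus S)\ge D\,|w(T)|,\qquad\text{where }D=\frac1{256p\kappa}.$$

Let $\beta$ be a median of $|w|$ on $\mathcal E$. Apply (9) to the parts of $\mathcal E$ on which $|w|\le\beta$ and $|w|\ge2\beta$. This gives
$$\tfrac12\Pr(\mathcal E)\Big(\tfrac12\Pr(\mathcal E)-\Pr(\mathcal E_\beta)\Big)\le e^{-D^2/4}\le4/D^2.$$
Hence $\Pr(\mathcal E)\lesssim\Pr(\mathcal E_\beta)+1/D\lesssim p^2\kappa$. ∎

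To handle dominating weights, we use a soft count of the weights of size at least $\beta$:
$$n_S(\beta)=\Big(\sum_i\min\{1,w_i(S)/\beta\}^2\Big)^{1/2}.$$
The function $n_S$ is continuous and nonincreasing, while $\beta\,n_S(\beta)$ is nondecreasing. At most $K^2$ indices $i\in S$ satisfy $n_S(w_i(S))\le K$, as one sees by considering the one of smallest weight. Since $s\mapsto\min\{1,s^2\}$ is $2$-Lipschitz, (8) gives, for $j\in S$,
$$|n_S(\beta)-n_{S-j}(\beta)|\le4\sqrt{p\,w_j(S)/\beta}.\tag{11}$$

**Lemma 10.** *For $K\ge1$, the expected number of $i\in S$ with $n_S(w_i(S))\le K$ and $h(S-i)\le t<h(S)$ is $O((pK)^{3/2})$.*

*Proof.* Let $\varphi$ equal $1$ on $[0,1]$, equal $0$ on $[2,\infty)$, and be linear in between. We apply Lemma 8 with
$$g=\mathbf 1[h>t],\qquad v_i(S)=\varphi\big(n_S(w_i(S))/K\big).$$
Its left side is at least the expectation in question. Each $v(S)$ has at most $4K^2$ nonzero entries. It remains to show that $\sum_{i\ne j}|A_{ij}A_{ji}|\lesssim p^3K^3$ for every $S$.

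Write $w=w(S)$ and $\alpha_{ji}=|r_i(S)-r_i(S-j)|/\sqrt{w_j}$. By (8), $\sum_i\alpha_{ji}^2\le4p$.

The map $\beta\mapsto\varphi(n_{S-j}(\beta)/K)$ takes values in $[0,1]$ and is $2$-Lipschitz in $\log\beta$. So replacing $\beta$ by $\beta'$ changes it by at most $8|\sqrt{\beta'/\beta}-1|$. Together with (11), this gives
$$|A_{ji}|\lesssim\sqrt{w_j/w_i}\,\big(\sqrt p/K+\alpha_{ji}\big).$$
The ratios cancel in the product, and $\alpha_{ji}\le2\sqrt p$. Hence
$$|A_{ij}A_{ji}|\lesssim\sqrt p\,\big(\sqrt p/K+\alpha_{ij}\big).$$
For fixed $i$, at most $8K^2$ indices $j$ have $A_{ij}\ne0$. By Cauchy–Schwarz, $\sum_j|A_{ij}A_{ji}|\lesssim pK$.

Finally, charge each pair to its member $i$ of larger weight, so that $w_j\le w_i$. If $A_{ji}\ne0$, then either $n_S(w_i)<2K$ or $n_{S-j}(w_i(S-j))<2K$. In the second case, (8) gives $w_i(S-j)\le9pw_i$, and so (11) gives
$$n_S(w_i)\le9p\,n_S(9pw_i)\le9p\,(2K+4/3)\le30pK.$$
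Thus only $O(p^2K^2)$ indices $i$ are charged, each for a total of $O(pK)$. ∎

*Proof of Theorem 2.* Put $L=\delta^{-1/30}$ and $K=L^{13}$. We may assume that $L/p$ exceeds a large constant. Write $\Delta=h(S)-t$, and call $S$ *close* if $\Delta>0$ and $n_S(\Delta)\ge4pK$.

**Close sets have probability $O(p/L)$.** For a close set $S$, we have $n_S(4p\Delta)\ge K$. Choose $\beta\ge4p\Delta$ with $n_S(\beta)=K$, and let $J=\{i:w_i(S)\ge\beta\}$. By (8), every $i\in J$ is counted in Lemma 10. So the close sets with $|J|\ge L^{21}$ have probability
$$O\big((pK)^{3/2}/L^{21}\big)=O\big((p/L)^{3/2}\big).$$

Now let $S$ be close with $|J|<L^{21}$. Let $R$ contain each index independently with probability $L^{-22}$. Then $R$ meets $J$ with probability at most $1/L$. The sum $\sum_{i\in R\setminus J}(w_i(S)/\beta)^2$ has mean $L^{-22}(K^2-|J|)\ge L^4/2$, and its variance is at most its mean.

So, with probability at least $1/2$, the set $R$ misses $J$ and the restricted vector $w(S)|_R$ has norm at least $\beta L^2/2$. In that case $S$ belongs to the family of Lemma 9, with $\kappa=2/L^2$, in the subcube whose free coordinates are $R$. Averaging over $R$ and over the memberships outside $R$ shows that these sets have probability $O(p^2/L^2)$.

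**Other sets rarely cross the threshold.** Let $R$ now be the set of resampled indices, which has density $2\delta$. Suppose that $\Delta>0$ and $S$ is not close. By Markov's inequality,
$$\Pr_R\Big[\big|w(S)|_R\big|^2\ge\Delta^2/L\Big]\le L\cdot2\delta\cdot n_S(\Delta)^2\le32/L.$$

Fix $R$ and the memberships outside it. Within this subcube, let $\mathcal A=\{h\le t\}$, and let $\mathcal B$ consist of the sets $S$ with $\Delta>0$ and $\big|w(S)|_R\big|<\Delta/\sqrt L$. For $S\in\mathcal B$ and $S'\in\mathcal A$, inequality (7) gives
$$w_S(S\setminus S')\ge\Delta/2>\tfrac12\sqrt L\,\big|w(S)|_R\big|.$$
By (9), $\Pr(\mathcal A)\Pr(\mathcal B)\le e^{-L/16}$. Within the subcube, $S$ and $S'$ are independent and uniform. Altogether,
$$\mathrm{NS}_\delta(f)=2\Pr[h(S)>t\ge h(S')]\lesssim p/L+1/L+e^{-L/16}\lesssim p\,\delta^{1/30}.\qquad∎$$

## C Proof of Theorem 3

Let $U$ be uniform on $[0,1]$, and put
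$$m_0=\frac{\mathbb E[Ue^{2U}]}{\mathbb Ee^{2U}}\in(\tfrac12,1),\qquad c_0=1-\frac{(\mathbb Ee^U)^2}{\mathbb Ee^{2U}}>0,\qquad n=\lceil p/m_0\rceil.$$
For one field, let $s=X_1+\dots+X_n$ and $Z=s^p$. Let $\gamma(\delta)$ be the correlation of $Z(X)$ and $Z(X^\delta)$.

**Lemma 11.** $\gamma(\delta)\le Ce^{-c_0p\delta}$.

*Proof.* We may assume $p\ge36$. Since $s^p\le(p/e)^pe^s$,
$$\mathbb E[Z(X)Z(X^\delta)]\le(p/e)^{2p}\,(\mathbb Ee^{2U})^n\,(1-c_0\delta)^n.$$
Under the product measure tilted by $e^{2s}$, the sum $s$ has mean in $[p,p+1)$ and variance at most $p$. So $|s-p|\le3\sqrt p$ with tilted probability at least $1/2$. On this event, $s^pe^{-s}\ge e^{-9}(p/e)^p$. Hence
$$\mathbb EZ^2\gtrsim(p/e)^{2p}(\mathbb Ee^{2U})^n.$$
The lemma follows, since $n\ge p$ and $\gamma(\delta)\le\mathbb E[Z(X)Z(X^\delta)]/\mathbb EZ^2$. ∎

**Lemma 12.** *Fix $k$ and $n$. Let $Y_1,Y_2,\dots$ be uniformly bounded functions of disjoint blocks of $n$ uniform signs. Suppose that their Walsh expansions contain only terms of degree greater than $k$, and that $N^{-1}\sum_{j\le N}\mathbb EY_j^2$ has a positive limit. Put $W=N^{-1/2}\sum_{j\le N}Y_j$. Then*
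$$\Pr[Q>0,\ W>0]=\tfrac12\Pr[Q>0]+o(1),$$
*uniformly over all polynomials $Q$ of degree at most $k$ in the signs.*

*Proof.* Fix $\theta>0$. By [26, Theorem 1 and Claim 13], there is a decision tree, of depth bounded in terms of $k$ and $\theta$, with the following property. With probability at least $1-\theta$, the restriction of $\mathbf 1[Q>0]$ to a random leaf is $\theta$-close to a constant or to some $\mathbf 1[P>0]$, where
$$\deg P\le k,\qquad\operatorname{Var}P=1,\qquad\Pr[|P|\le\theta]=O(k\theta^{1/(8k)}).$$

At such a leaf, delete from $W$ the boundedly many blocks that contain a queried sign. This changes $W$ by $o(1)$, and $W$ remains asymptotically normal, uniformly over the leaves. So we may replace both indicators by smooth step functions $\psi$ and $\chi$. It suffices to prove that $\operatorname{Cov}(\psi(P),\chi(W))=O(N^{-1/2})$, where constants may now depend on $k,\psi,\chi$ and the bound on the $Y_j$.

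As in [27], replace the $Y_j$ one at a time by independent copies $Y_j'$. At step $j$, let $W_0$ be the sum of the other terms. Write $P=P_0+D_j$, where $P_0$ is the average of $P$ over block $j$. The change in $\mathbb E[\psi(P)\chi(W)]$ is, up to sign,
$$\mathbb E\Big[\big(\psi(P)-\psi(P_0)\big)\Big(\chi\big(W_0+Y_j/\sqrt N\big)-\chi\big(W_0+Y_j'/\sqrt N\big)\Big)\Big].$$
Expand both factors to first order. The main term is $N^{-1/2}\,\mathbb E[\psi'(P_0)\chi'(W_0)D_j(Y_j-Y_j')]$. It vanishes, because $D_j$ has degree at most $k$ in block $j$. The remainder is $O(\mathbb ED_j^2/\sqrt N+\mathbb E|D_j|/N)$.

Since $\sum_j\mathbb ED_j^2\le k$, the remainders sum to $O(N^{-1/2})$. Let $N\to\infty$, and then let $\theta$ and the smoothing error of $\chi$ tend to zero. ∎

*Proof of Theorem 3.* Let $Y_j$ be the variable $Z$ of field $j$, normalized to mean zero and variance one. Put $W=N^{-1/2}\sum_jY_j$. Then $f_N$ is the indicator that $W$ exceeds its median, and this median tends to zero.

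(i) By the bivariate central limit theorem and Sheppard's formula,
$$\mathrm{NS}_\delta(f_N)\to\frac{\arccos\gamma(\delta)}\pi\gtrsim\sqrt{1-\gamma(\delta)}.$$
The Efron–Stein decomposition shows that $\gamma$ is convex and nonincreasing, with $\gamma(0)=1$ and $\gamma(1)=0$. By Lemma 11, $\gamma(\delta_0)\le1/2$ for some $\delta_0\le\min\{1,C/p\}$. Hence $1-\gamma(\delta)\gtrsim\min\{1,p\delta\}$.

(ii) Write $X_i=X_i^{\sigma_i}$, where $X^+,X^-$ are independent copies of $X$ and $\sigma$ is a uniform sign vector. Given $\omega=(X^+,X^-)$, split $Y_j=Y_j^{\rm lo}+Y_j^{\rm hi}$ into its Walsh terms in $\sigma$ of degree at most $k$ and of degree greater than $k$. Split $W$ in the same way.

Resampling each sign with probability $1/2$ produces $X^{1/4}$. So the quantity $\zeta^2=\mathbb E(Y_j^{\rm lo})^2$ satisfies $2^{-k}\zeta^2\le\gamma(1/4)$. For $k\le c_0p/8$, Lemma 11 gives
$$\zeta\le Ce^{-c_0p/16}.$$
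We may assume $\zeta<1$. By the law of large numbers, Lemma 12 applies to the $Y_j^{\rm hi}$ for almost every $\omega$.

Given $\omega$, a score of interaction order at most $k$ is a polynomial of degree at most $k$ in $\sigma$. Its selection rule is a mixture of two thresholds of this polynomial. By Lemma 12 and bounded convergence,
$$\Pr[\text{selected},\ W^{\rm hi}>0]=\tfrac14+o(1),$$
uniformly over all such scores.

The pair $(W^{\rm lo},W^{\rm hi})$ converges to independent centered Gaussians with variances $\zeta^2$ and $1-\zeta^2$. Hence $\Pr[f_N=1,\ W^{\rm hi}\le0]\to\arcsin(\zeta)/(2\pi)$. The recall is therefore at most $\frac12+\arcsin(\zeta)/\pi+o(1)$. ∎

## D Proof of Theorem 4

The benchmarks divide each axis into cells, namely the benchmark values and the open gaps between them. Let $\Pi$ denote conditional expectation given the cells of all coordinates, and put $f^{\le k}=\sum_{|S|\le k}f_S$. By independence, $\Pi f^{\le k}$ is a polynomial of degree at most $k$ in the dummy variables. By (1),
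$$\|f-\Pi f^{\le k}\|^2\le\|f-\Pi f\|^2+\mathrm{NS}_{1/k}(f).$$

Fix all coordinates except the $i$-th. The values of $x_i$ that give $f=1$ form an upper interval $I$. Suppose that the cell of $X_i$ meets both $I$ and its complement. Then, among $X_i$ and the $m$ benchmark values, $X_i$ is either the unique smallest value in $I$ or the unique largest value outside $I$. By exchangeability, this has probability at most $2/(m+1)$.

The Efron–Stein inequality, applied given the cells, now yields $\mathbb E\|f-\Pi f\|^2\le d/(m+1)$. Here the expectation is over the benchmarks.

We use the following bound [28, Theorem 11.3]. For labels in $[0,1]$, clipped least squares over a linear space of dimension $\Lambda$, with $\ell\ge2$ samples, has expected squared $L^2$ error at most $C\Lambda\log(\ell)/\ell$ plus eight times the best squared approximation error in that space. In our case $\Lambda\le(2dm+1)^k$. So the fitted score $g$ satisfies
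$$\mathbb E\|g-f\|^2\lesssim\frac{\Lambda\log\ell}\ell+\frac dm+\mathrm{NS}_{1/k}(f).$$
By Theorems 1 and 2, the stated parameters make $\mathbb E\|g-f\|^2$ at most $\varepsilon\tau/4$. The fit takes a number of operations polynomial in $\ell$ and $\Lambda$.

Finally, let $A$ be the set of successful applicants, $B$ the selected set, and $G=\{g>1/2\}$. The sets $B$ and $G$ are nested, and $\Pr(A)=\Pr(B)$. So
$$\Pr(B\triangle G)=|\Pr(A)-\Pr(G)|\le\Pr(A\triangle G)\le4\|g-f\|^2.$$
Hence $\Pr(A\setminus B)=\frac12\Pr(A\triangle B)\le4\|g-f\|^2$. Taking expectations and dividing by $\tau$ shows that the expected recall is at least $1-\varepsilon$. ∎
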